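# THE SHARP NOISE THRESHOLD FOR SPLIT MONOTONE VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a split monotone variational inclusion problem with multiple output sets can be solved when its single-valued operators are evaluated with error at most $\tau$. The linear operators have norm at most one, and some solution has norm at most $R$. For split equations whose monotone operators have a concave modulus of continuity $\omega$, the critical residual is $\inf_{t>0}\{\omega(t)+\tau R/t\}$, up to an additive $5\tau$. Above it, a number of evaluations independent of the dimension suffices. Below it, every randomized method needs exponentially many evaluations in the worst case, and we find the base of the exponential up to the same shift of the residual. If the error is a fixed unknown vector, the threshold is unchanged and the exponent is halved. For general inclusions, with the natural residual, the threshold is $\sqrt{\tau R}$ up to $3\tau$, the lower bound holding already for $1$-Lipschitz operators. A single inclusion, in contrast, can be solved to residual $O(\tau\log(2R/\tau))$. The outputs of our method converge strongly to the minimum-norm solution as $\tau\to0$. We also treat split convex minimization and prove a matching NP-hardness result in the Lipschitz case.

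**Keywords.** Inexact evaluations; Monotone inclusion problems; Oracle complexity; Split inverse problems; Uniform continuity.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 65K15, 68Q17.

## 1. Introduction

In image reconstruction and radiation therapy planning, an unknown has to meet some requirements in its own space and others after a linear operator has been applied to it [1, 2]. Censor, Gibali and Reich [3] called this model the *Split Inverse Problem*. Its oldest instance is the *Split Convex Feasibility Problem* (SCFP) of Censor and Elfving [1]: given closed convex sets $C$ and $Q$, find $x\in C$ with $Tx\in Q$.

Moudafi [4] replaced each set by the zero set of a sum $f+F$, with $F$ maximal monotone and $f$ co-coercive. Izuchukwu et al. [5] allowed $f$ to be monotone and Lipschitz continuous. Uzor et al. [6] introduced the *Split Monotone Variational Inclusion Problem with Multiple Output Sets* (SMVIPMOS), which we write as
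$$\text{find } x\in\Omega:=\{x\in H:\ 0\in(f_i+F_i)(T_ix),\ i=1,\dots,N\}.\tag{1.1}$$
Here $T_i:H\to H_i$ are bounded linear operators between real Hilbert spaces. An inclusion posed in $H$ itself corresponds to $T_i=I$. If all $F_i$ vanish, we speak of *split equations*.

Ogunleye, Mewomo, Alakoya and Iyiola [7] proposed a Tseng-type method for the minimum-norm solution of (1.1) when the $f_i$ are only monotone and uniformly continuous. They start from an observation of Vanderbei [8]: for every $\sigma>0$, a uniformly continuous operator admits an $L$ such that
$$\|f(y)-f(y')\|\le L\|y-y'\|+\sigma\quad\text{for all }y,y'.\tag{1.2}$$
For later work on Tseng's method for a single non-Lipschitz problem, see [9, 10].

**Remark 1.1.** The results of [4–7] require exact data and $\Omega\neq\emptyset$. The data of an inverse problem are measured, and (1.1) is overdetermined, so an arbitrarily small perturbation can leave it without solutions. For the SCFP this does little harm, because the residual is convex and can be minimized [2, 11]. The residual of (1.1) is not convex in general.

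Errors in fixed point and first-order methods have been studied extensively [12, 13, 14]. For common fixed point problems, Fejér-type arguments turn errors of size $\tau$ into residuals of order $\sqrt\tau$; see Zaslavski [14]. These are upper bounds for particular methods. In finite dimensions, exhaustive search reaches a residual of order $\tau$, so the square root does not come from a lack of information. With exact data, cutting-plane methods for inclusions reach high accuracy at a cost polynomial in the dimension [15]. Exponential lower bounds are known for convex minimization from erroneous *function values* [16, 17], but we know of none for (1.1).

This leads to the following question: *which residuals can be reached efficiently for (1.1) from inexact data, and what does it cost to go below them?*

We answer it for every concave modulus of continuity $\omega$. Suppose that $\|T_i\|\le1$, that a solution of norm at most $R$ exists, and that the $f_i$ are evaluated with error at most $\tau$. Put
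$$\Phi(\varepsilon)=\sup_{t\ge0}t\,(\varepsilon-\omega(t)),\qquad \kappa(\varepsilon)=\max\Big\{1,\frac{\tau R}{\Phi(\varepsilon)}\Big\},\qquad \varepsilon_*=\inf_{t>0}\Big\{\omega(t)+\frac{\tau R}{t}\Big\}.\tag{1.3}$$
Let $\mathcal N(d,\varepsilon)$ be the worst-case number of evaluations of each operator needed to solve split equations to residual $\varepsilon$ when $\dim H=d$. Our main result, Theorem 4.4, states that for $5\tau<\varepsilon<\omega(R)$,
$$\tfrac12\,\kappa(\varepsilon+5\tau)^{qd}-1\ \le\ \mathcal N(d,\varepsilon)\ \le\ K d^{5/2}\,\kappa(\varepsilon-5\tau)^{qd}.$$
Here $K$ is independent of $d$. The exponent is $q=1$ for arbitrary errors and $q=\frac12$ for a constant error, that is, a perturbed right-hand side. The cost is bounded in $d$ if $\varepsilon>\varepsilon_*+5\tau$ and exponential in $d$ if $\varepsilon<\varepsilon_*-5\tau$.

The threshold $\varepsilon_*$ equals the infimum of $\sigma+2\sqrt{L\tau R}$ over all affine majorants $Lt+\sigma$ of $\omega$. So the inequalities (1.2) determine the attainable accuracy, including its leading constant. For Lipschitz operators, no method of subexponential cost can guarantee more than about half of the digits of the data. This loss is caused by the split structure, since a single inclusion loses only a logarithmic factor (Theorem 5.3).

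Our upper bounds use Haugazeau's projection scheme [18] and Minty's parametrization of a monotone graph [19]. The halving of the exponent is analogous to Dudley's approximation of convex bodies [20]. Hiding a small ball in a large one is a classical argument in global optimization [21]. The main new step is to carry it out with a *monotone* operator, for any modulus and with the sharp radius.

Section 2 collects the tools and Section 3 states the methods. Section 4 proves the upper and lower bounds. Section 5 treats split convex minimization, NP-hardness and the single inclusion. Section 6 gives numerical values of the bounds, and Section 7 concludes.

## 2. Preliminaries

We write $B(c,\rho)$ for the closed ball, $P_C$ for the metric projection onto $C$, $\Pi_\rho=P_{B(0,\rho)}$, and $t_\pm=\max\{\pm t,0\}$. The resolvent of a maximal monotone operator $A$ is $J_A=(I+A)^{-1}$.

**Definition 2.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$. An operator $f$ *has modulus* $\omega$ if $\|f(y)-f(y')\|\le\omega(\|y-y'\|)$ for all $y,y'$.

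Every modulus is the infimum of its affine majorants $Lt+\sigma$ with $L,\sigma\ge0$. By (1.2), an operator on a Hilbert space is uniformly continuous exactly when it has a modulus. The function $\Phi$ in (1.3) takes values in $(0,\infty]$ for $\varepsilon>0$, and its definition gives
$$\Phi(\varepsilon)>\tau R\iff\varepsilon>\varepsilon_*,\qquad \Phi(\theta\varepsilon)\le\theta\,\Phi(\varepsilon)\quad(0<\theta<1).\tag{2.1}$$
Since $\omega(t)\ge\omega(R)\min\{1,t/R\}$, we have $\varepsilon_*\ge\min\{\omega(R),2\sqrt{\omega(R)\tau}\}$. Thus a shift by $5\tau$ is negligible compared with $\varepsilon_*$ as $\tau\to0$.

**Lemma 2.1.** [22] *Let $F$ be maximal monotone, and let $f$ be monotone, continuous and everywhere defined. Then $A=f+F$ is maximal monotone, and its graph is sequentially weakly-strongly closed. The maps $J_A$ and $I-J_A$ are firmly nonexpansive. For $\lambda>0$, the map $A_\lambda=(I-J_{\lambda A})/\lambda$ is $1/\lambda$-Lipschitz, $A_\lambda y\in A(J_{\lambda A}y)$, and $\|A_\lambda y\|\le\operatorname{dist}(0,Ay)$.*

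**Lemma 2.2.** [23] *There is an absolute constant $C_0$ such that, for $0<\rho\le R$, the ball $B(0,R)\subset\mathbb R^d$ is covered by at most $C_0d^{5/2}(R/\rho)^d$ balls of radius $\rho$.*

Rogers proves this for $d\ge9$, and the usual volume estimate covers $d\le 8$. After projecting the centres, we may assume that they lie in $B(0,R)$.

**Lemma 2.3.** [24] *Given $M$ distinct points of $\mathbb F_m^2$, with $m$ prime, and integers $1\le n<m$ and $t>\sqrt{nM}$, one can list all polynomials of degree at most $n$ whose graphs contain at least $t$ of the points, in deterministic time polynomial in $m$.*

## 3. Proposed Method

**Assumption 3.1.**

(a) $\|T_i\|\le1$ for $i=1,\dots,N$.

(b) Each $F_i:H_i\to2^{H_i}$ is maximal monotone, and each $f_i:H_i\to H_i$ is monotone with modulus $\omega$.

(c) The closed convex set $\Omega$ is nonempty, and its minimum-norm element $x^*$ satisfies $\|x^*\|\le R$.

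**Assumption 3.2.** The resolvents of the $F_i$ are computed exactly. An evaluation of $f_i$ at $y$ returns a vector $\tilde f_i(y)$ with $\|\tilde f_i(y)-f_i(y)\|\le\tau$, where $\tau>0$. We distinguish two error models.

(a) *Arbitrary errors*, for which we put $q=1$. Nothing more is assumed.

(b) *Systematic errors*, for which we put $q=\frac12$. Here $\tilde f_i=f_i+\xi_i$ with fixed unknown vectors $\xi_i$.

A *round* consists of at most one evaluation of each $f_i$ and one resolvent of each $F_i$. A method knows $\omega,\tau,R$ and the $T_i$, and we count only rounds. We fix $L,\sigma\ge0$ with $\omega(t)\le Lt+\sigma$ for all $t$.

Fix weights $\delta_i>0$ with sum one. Give $Y=H_1\times\dots\times H_N$ the inner product $\sum_i\delta_i\langle y_i,y_i'\rangle$. Let $Tx=(T_ix)_i$, let $f$ and $F$ act componentwise, and put $A=f+F$. Then $\|T\|\le1$, and one round evaluates $f$ with error at most $\tau$. Minkowski's inequality, applied to each affine majorant of $\omega$, shows that $f$ has modulus $\omega$.

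The *natural residual* of (1.1) is $\|r(x)\|$, where
$$r(x)=Tx-J_A(Tx).$$
It vanishes exactly on $\Omega$, and Lemma 2.1 gives
$$\|r(x)-r(z)\|^2\le\langle r(x)-r(z),T(x-z)\rangle\qquad(x,z\in H).\tag{3.1}$$
In particular, $r$ is nonexpansive. For split equations we also use the residual $\|f(Tx)\|=(\sum_i\delta_i\|f_i(T_ix)\|^2)^{1/2}$.

Throughout, $\gamma\in(0,1]$ is a tolerance. The first algorithm approximates $y-J_Ay$.

---

**Algorithm 1** (input: $y\in Y$ and a bound $D\ge\|y-J_Ay\|$)

1. Put $M=1+L+\sigma/\tau$, $\beta=\gamma/(4M^2)$, $n_1=\lceil4\beta^{-1}\log(1+D/(\gamma\tau))\rceil$ and $z_0=y$.
2. For $0\le n<n_1$, compute $z_{n+1}=J_{\beta F}\big(z_n-\beta(\tilde f(z_n)+z_n-y)\big)$.
3. Return $y-z_{n_1}$.

---

The second is the main method. It searches a ball for an approximate solution.

---

**Algorithm 2** (input: $c\in B(0,R)$ and $\rho\in(0,R]$)

1. Put $\tau'=(1+\gamma)\tau$, $x_0=c$ and $n=0$.
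2. Let $u_n$ be the output of Algorithm 1 at $Tx_n$ with $D=3R$. Put $v_n=\|u_n\|-\tau'$.
3. If $v_n\le(1+\gamma)\sqrt{\tau\rho}$, return $x_n$.
4. Define
$$C_n=\{z:\langle u_n,T(x_n-z)\rangle\ge v_n^2-\tau'\rho\},\qquad Q_n=\{z:\langle c-x_n,z-x_n\rangle\le0\}.$$
5. If $C_n\cap Q_n\cap B(c,\rho)=\emptyset$, report failure. Otherwise put $x_{n+1}=P_{C_n\cap Q_n}c$, increase $n$ by one, and go to 2.

---

The third is for systematic errors. In that model we have exact access to $\hat A=A+\xi$, where $\xi=(\xi_i)_i$. Put $\hat r(x)=Tx-J_{\hat A}(Tx)$.

---

**Algorithm 3** (input: $c\in B(0,2R)$)

1. Put $\mu=\tau/R$, $\eta=\gamma\tau/2$, $\zeta=\mu\eta/2$, $n_2=\lceil2\mu^{-1}\log(10R/\eta)\rceil$ and $x_0=0$.
2. For $0\le n\le n_2$, let $u_n$ be the output of Algorithm 1 for $\hat A$ at $Tx_n$, run with error level $\zeta/2$, tolerance $1$ and $D=10R$. Put
$$x_{n+1}=\frac{\mu c+x_n-T^*u_n}{1+\mu}.$$
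3. Return the pair $(x_{n_2},u_{n_2})$.

---

**Remark 3.1.** We do not use the convergence analysis of [7]. Lemma 4.1 of that paper bounds the step sizes away from zero by letting $\sigma$ vary with the iteration while $L$ stays fixed, which (1.2) does not permit. Our methods use one fixed pair $(L,\sigma)$.

## 4. Convergence Results

Assumptions 3.1 and 3.2 hold throughout this section. We begin with the upper bounds.

**Lemma 4.1.** *The output $u$ of Algorithm 1 satisfies $\|u-(y-J_Ay)\|\le(1+\gamma)\tau$.*

*Proof.* The point $z=J_Ay$ satisfies $z=J_{\beta F}(z-\beta(f(z)+z-y))$. Put $e_n=\|z_n-z\|$ and $w_n=z_n-z+\tilde f(z_n)-f(z)$. Monotonicity and (1.2) give
$$\langle w_n,z_n-z\rangle\ge e_n^2-\tau e_n\ge\tfrac12(e_n^2-\tau^2),\qquad\|w_n\|\le M(e_n+\tau).$$
Since $J_{\beta F}$ is nonexpansive and $2\beta M^2=\gamma/2$,
$$e_{n+1}^2\le\|z_n-z-\beta w_n\|^2\le\big(1-\beta(1-\tfrac\gamma2)\big)e_n^2+\beta(1+\tfrac\gamma2)\tau^2.$$
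Hence
$$e_{n_1}^2\le D^2\exp(-\beta n_1/2)+\frac{2+\gamma}{2-\gamma}\tau^2\le\gamma^2\tau^2+(1+2\gamma)\tau^2=(1+\gamma)^2\tau^2.\qquad\square$$

**Lemma 4.2.** *Algorithm 2 stops after at most $1+\gamma^{-2}(1+\sqrt{\rho/\tau})^2$ calls of Algorithm 1. Any point $x$ that it returns satisfies*
$$\|r(x)\|\le(1+\gamma)\big(\sqrt{\tau\rho}+2\tau\big).\tag{4.1}$$
*If $\|x^*-c\|\le\rho$, then it does return a point, and $\|x-c\|\le\|x^*-c\|$.*

*Proof.* All iterates lie in $B(c,\rho)$, so $\|r(x_n)\|\le\|x_n-x^*\|\le3R$. Lemma 4.1 gives $\|u_n-r(x_n)\|\le\tau'$. Thus $v_n\le\|r(x_n)\|\le v_n+2\tau'$, which proves (4.1).

Suppose that $x_{n+1}$ is computed. The function $v\mapsto(v^2-\tau'\rho)/(v+\tau')$ increases on $(0,\infty)$, and $v_n>(1+\gamma)\sqrt{\tau\rho}$. Since $x_{n+1}\in C_n$,
$$\|x_{n+1}-x_n\|\ge\frac{v_n^2-\tau'\rho}{v_n+\tau'}\ge\frac{\gamma\rho}{1+\sqrt{\rho/\tau}}.$$
Every $z\in Q_n$ satisfies
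$$\|z-x_n\|^2+\|x_n-c\|^2\le\|z-c\|^2.\tag{4.2}$$
Taking $z=x_{n+1}$ and summing shows that the squared step lengths add up to at most $\rho^2$. This bounds the number of calls.

Now let $\|x^*-c\|\le\rho$. We have $x^*\in Q_0=H$. If $x^*\in Q_n$, then (4.2) gives $\|x_n-x^*\|\le\rho$ and $\|x_n-c\|\le\|x^*-c\|$. If the algorithm does not return $x_n$, then $v_n>0$, and (3.1) yields
$$\langle u_n,T(x_n-x^*)\rangle\ge\|r(x_n)\|^2-\tau'\rho\ge v_n^2-\tau'\rho.$$
So $x^*\in C_n\cap Q_n\cap B(c,\rho)$, and no failure is reported. The characterization of the projection gives $x^*\in Q_{n+1}$, completing the induction. $\square$

**Lemma 4.3.** *Let the errors be systematic and let $\tau\le R$. There is a point $c^*\in B(0,2R)$ such that, for every input $c$, the output $(x,u)$ of Algorithm 3 satisfies*
$$\|r(x)\|\le\|u\|+\tau+\zeta,\qquad\|u\|\le\tfrac12\sqrt\mu\,\|c-c^*\|+\tau+\eta+\zeta.$$

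*Proof.* Since $J_{\hat A}y=J_A(y-\xi)$, we have $\|\hat r-r\|\le\tau$ everywhere. The map $\hat r$ satisfies (3.1), so $I-T^*\hat r$ is nonexpansive. Hence $x\mapsto(\mu c+x-T^*\hat r(x))/(1+\mu)$ is a contraction. Its fixed point $x_c$ solves
$$T^*\hat r(x_c)=\mu(c-x_c).$$
Put $c^*=x^*+\mu^{-1}T^*\hat r(x^*)$. Then $\|c^*\|\le2R$ and $x_{c^*}=x^*$. By (3.1),
$$\|\hat r(x_c)-\hat r(x^*)\|^2\le\mu\big\langle(c-c^*)-(x_c-x^*),\,x_c-x^*\big\rangle\le\frac\mu4\|c-c^*\|^2.\tag{4.3}$$
The middle term is nonnegative, so $\|x_c-x^*\|\le\|c-c^*\|\le4R$ and $\|x_0-x_c\|\le5R$.

If $\|x_n-x_c\|\le5R$, then $\|\hat r(x_n)\|\le\tau+9R\le10R$. Lemma 4.1 gives $\|u_n-\hat r(x_n)\|\le\zeta$, and therefore
$$\|x_{n+1}-x_c\|\le\frac{\|x_n-x_c\|+\zeta}{1+\mu}\le5R.$$
These estimates thus hold for all $n$, and $\|x_{n_2}-x_c\|\le5R(1+\mu)^{-n_2}+\zeta/\mu\le\eta$. The first assertion follows from $\|u-r(x)\|\le\zeta+\tau$. The second follows from $\|u\|\le\|\hat r(x_c)\|+\eta+\zeta$, (4.3) and $\|\hat r(x^*)\|\le\tau$. $\square$

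**Theorem 4.1.** *Let $\tau\le R$ and $0<\rho\le R$. A point satisfying (4.1) can be found deterministically in*

(a) *$K$ rounds, in any Hilbert space $H$, if $\rho=R$;*

(b) *$Kd^{5/2}(R/\rho)^{qd}$ rounds if $\dim H=d<\infty$.*

*Here $K$ is bounded by a fixed polynomial in $L$, $\sigma/\tau$, $R/\tau$ and $1/\gamma$. The spaces $H_i$ are arbitrary.*

*Proof.* By Lemma 4.2 and the definitions of $n_1$ and $n_2$, one run of Algorithm 2 or 3 takes polynomially many rounds. For (a), run Algorithm 2 with $c=0$.

For (b) with arbitrary errors, cover $B(0,R)$ by balls of radius $\rho$ as in Lemma 2.2, and run Algorithm 2 from each centre. One of the balls contains $x^*$, so some run returns a point.

For (b) with systematic errors, cover $B(0,2R)$ by balls of radius $2\sqrt{\rho R}$. At most $C_0d^{5/2}(R/\rho)^{d/2}$ balls are needed. Run Algorithm 3 from each centre, and keep the pair $(x,u)$ with the smallest $\|u\|$. Some centre is within $2\sqrt{\rho R}$ of $c^*$. Lemma 4.3 therefore gives
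$$\|r(x)\|\le\sqrt{\tau\rho}+2\tau+\eta+2\zeta\le\sqrt{\tau\rho}+2\tau+\gamma\tau.\qquad\square$$

**Theorem 4.2.** *Fix a problem (1.1). Let $\tau_k\to0$, and let $R_k\ge\|x^*\|$ be positive numbers with $\tau_kR_k\to0$. Let $x^k$ be the output of Algorithm 2 with $c=0$ and $\rho=R=R_k$, under arbitrary errors of size at most $\tau_k$. Then $x^k$ converges strongly to $x^*$.*

*Proof.* Lemma 4.2 gives $\|x^k\|\le\|x^*\|$ and $r(x^k)\to0$. Since $r(x^k)\in A(Tx^k-r(x^k))$, Lemma 2.1 shows that every weak cluster point lies in $\Omega$. Such a point has norm at most $\|x^*\|$, so it equals $x^*$. Thus $x^k\rightharpoonup x^*$, and the norm bound makes the convergence strong. $\square$

We turn to the lower bound. We need a function of two variables that rises from $0$ to a given level $a$ as the first variable runs through $[0,1]$. It must keep the modulus $\omega$ in the second variable and violate monotonicity as little as possible.

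**Lemma 4.4.** *Let $a>0$ and $\Phi(a)<\infty$. There is a function $b:[0,1]\times\mathbb R\to[0,a]$ such that*

(i) $b(s,0)=as$;

(ii) $|b(s,y)-b(s,y')|\le\omega(|y-y'|)$;

(iii) *$b(s,y)-b(s',y')\le\Phi(a)\,(s-s')^2/(y'-y)$ whenever $y<y'$.*

*Proof.* The function $h(t)=(a-\omega(t))_+$ is convex, nonincreasing and bounded, and $t\,h(t)\le\Phi(a)$. For $s,t\ge0$, put
$$S(s,t)=s\,h(t/s)\quad(s>0),\qquad S(0,t)=0,\qquad W(s,t)=as-S(s,t).$$
The function $S$ is continuous, convex and positively homogeneous, hence subadditive. It is nondecreasing in $s$ and nonincreasing in $t$, and $t\,S(s,t)\le\Phi(a)s^2$. Consequently $W$ is superadditive. For fixed $s$, the function $W(s,\cdot)$ is concave, nondecreasing and zero at $0$, hence subadditive. Also $W(1,t)\le\omega(t)$. Define
$$b(s,y)=as-W(s,y_-)+W(1-s,y_+)=\begin{cases}S(s,-y),&y\le0,\\ a-S(1-s,y),&y\ge0.\end{cases}$$
Then $0\le b\le a$, and (i) holds.

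For (ii), let $y\le y'$, $t_1=y_--y'_-$ and $t_2=y'_+-y_+$. Then $t_1,t_2\ge0$ and $t_1+t_2=y'-y$. Hence
$$0\le b(s,y')-b(s,y)\le W(s,t_1)+W(1-s,t_2)\le W(1,y'-y)\le\omega(y'-y).$$

For (iii), we first show that
$$S(s,t)-S(s',t')\le\frac{\Phi(a)(s-s')^2}{t-t'}\qquad(t>t'\ge0).$$
If $s\le s'$, the left side is nonpositive. If $s>s'$, it is at most $S(s-s',t-t')$ by subadditivity, and the claim follows. This proves (iii) when $y<y'\le0$ and when $0\le y<y'$.

If $y<0<y'$, split the segment from $(s,y)$ to $(s',y')$ where its second coordinate vanishes. Let the two pieces make up the fractions $\alpha$ and $1-\alpha$ of the segment. The bounds for the pieces are $\alpha$ and $1-\alpha$ times the right side of (iii), and we add them. $\square$

**Lemma 4.5.** *Let $a>\tau$, and let $\mu,\rho>0$ satisfy $\mu\rho^2=\Phi(a)$ and $\mu\rho\le\tau$. Let $p\in\mathbb R^d$. Let $g:\mathbb R^d\to\mathbb R^d$ be monotone and $\mu$-Lipschitz, with range of diameter at most $4\tau$, and suppose that $g(x)=\mu(x-p)$ on $B(p,\rho)$. Put*
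$$s(x)=\min\Big\{1,\frac{\|x-p\|}{\rho}\Big\},\qquad\theta=\frac{a-\tau}{a+4\tau},\qquad f(x,y)=\theta\big(g(x),\,b(s(x),y)\big).$$
*Then $f$ is monotone on $\mathbb R^d\times\mathbb R$, has modulus $\omega$, and vanishes at $(p,0)$.*

*Proof.* The last assertion follows from Lemma 4.4(i). Take two points $(x,y)$ and $(x',y')$, and write $s=s(x)$ and $s'=s(x')$.

Let $l$ be the length of $[x,x']\cap B(p,\rho)$. The function $s(\cdot)$ is $1/\rho$-Lipschitz and constant outside the ball, so $l\ge\rho|s-s'|$. The component of $g$ along the segment is nondecreasing and has slope $\mu$ inside the ball. Therefore
$$\langle g(x)-g(x'),x-x'\rangle\ge\mu l\,\|x-x'\|\ge\mu l^2\ge\Phi(a)(s-s')^2.$$
By Lemma 4.4(iii), $(b(s,y)-b(s',y'))(y-y')\ge-\Phi(a)(s-s')^2$. Adding the two inequalities proves monotonicity.

Let $\Delta$ be the distance between the two points. We claim that
$$|b(s,y)-b(s',y')|\le\omega(\Delta)+2\mu\Delta.\tag{4.4}$$
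For $x=x'$ this is Lemma 4.4(ii). Otherwise put $t=\Delta-|y-y'|>0$. Then $\|x-x'\|^2/t=\Delta+|y-y'|\le2\Delta$. Comparing both values with $b(s',y+t)$ gives
$$b(s,y)-b(s',y')\le\frac{\Phi(a)(s-s')^2}{t}+\omega(\Delta)\le\frac{\mu\|x-x'\|^2}{t}+\omega(\Delta).$$
The same bound holds with the points exchanged, which proves (4.4).

The definition of $\Phi$ gives $\omega(\rho)\ge a-\Phi(a)/\rho\ge a-\tau$. If $\Delta\le\rho$, concavity yields $\omega(\Delta)\ge(a-\tau)\Delta/\rho$. By (4.4),
$$\theta^{-1}\|f(x,y)-f(x',y')\|\le\omega(\Delta)+3\mu\Delta\le\omega(\Delta)+\frac{3\tau\Delta}{\rho}\le\frac{a+2\tau}{a-\tau}\,\omega(\Delta)\le\theta^{-1}\omega(\Delta).$$
If $\Delta\ge\rho$, then $\|f(x,y)-f(x',y')\|\le\theta(a+4\tau)=a-\tau\le\omega(\Delta)$. $\square$

In the next theorem, a method may choose its queries and its output by any measurable rule from the earlier answers and a random seed.

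**Theorem 4.3.** *Let $\omega$ be a modulus and let $\varepsilon,\tau,R>0$. Take $N=1$, $H=\mathbb R^d$, $H_1=\mathbb R^d\times\mathbb R$, $Tx=(x,0)$ and $F=0$. In either error model, for every randomized method making at most $k$ evaluations, there are an operator $f$ and errors satisfying Assumptions 3.1 and 3.2 such that the output $x$ obeys*
$$\mathbb P\big(\|f(Tx)\|\le\varepsilon\big)\le(k+1)\,\kappa(\varepsilon+5\tau)^{-qd}.$$

*Proof.* Put $a=\varepsilon+5\tau$. We may assume that $\Phi(a)<\tau R$, since otherwise the bound is trivial. For each $p\in B(0,R)$, we define $f$ by Lemma 4.5.

For arbitrary errors, take
$$\rho=\Phi(a)/\tau,\qquad\mu=\tau/\rho,\qquad g(x)=\mu\,\Pi_\rho(x-p).$$
Let an evaluation return $\theta\,(0,b(s(x),y))$. The error is at most $\mu\rho=\tau$.

For systematic errors, take
$$\mu=\tau/R,\qquad\rho=\sqrt{\Phi(a)/\mu},\qquad g(x)=\mu\,(\Pi_{2R}(x)-p).$$
Here $\rho<R$, so $B(p,\rho)\subset B(0,2R)$. Let an evaluation return $\theta\,(\mu\Pi_{2R}(x),b(s(x),y))$. The error is the constant vector $(\theta\mu p,0)$, of norm at most $\tau$.

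In both cases the hypotheses of Lemma 4.5 hold, $p\in\Omega$, and $\rho/R=\kappa(a)^{-q}$. If $x\notin B(p,\rho)$, then $s(x)=1$ and
$$\|f(Tx)\|\ge\theta a>a-5\tau=\varepsilon.\tag{4.5}$$

Define *reference answers* by replacing $s(x)$ with $1$ in the formulas for the evaluations. They do not depend on $p$, and they agree with the actual answers whenever $x\notin B(p,\rho)$. Fix the random seed and run the method with the reference answers. The first components of its queries, together with its output, form a set of at most $k+1$ points independent of $p$. If $B(p,\rho)$ contains none of them, the actual run coincides with the reference run, and its output satisfies (4.5).

For $p$ uniform in $B(0,R)$, each fixed point lies in $B(p,\rho)$ with probability at most $(\rho/R)^d$. The probability of success, averaged over $p$ and the seed, is therefore at most $(k+1)\kappa(a)^{-qd}$. Hence some $p$ has the stated property. $\square$

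**Remark 4.1.** For systematic errors, Theorem 4.3 remains true if a query may also be a resolvent $J_{\lambda\tilde f}$ with any $\lambda>0$. Indeed, the first component of $\tilde f$ depends neither on $y$ nor on $p$. So the first component of $J_{\lambda\tilde f}(x,y)$ is independent of $p$. When it lies outside $B(p,\rho)$, the whole resolvent agrees with that of the reference answers. The bound thus also applies to resolvent methods for split common null point problems.

We can now state the main theorem. Fix $\omega,\tau,R$ and an error model. Let $\mathcal N(d,\varepsilon)$ be the least number of rounds with which a randomized method achieves $\|f(Tx)\|\le\varepsilon$ with probability at least $\frac12$, for all split equations with $\dim H=d$ that satisfy Assumptions 3.1 and 3.2. If $\varepsilon\ge\omega(R)$, the point $x=0$ already suffices.

**Theorem 4.4.** *Let $\omega$ be any modulus and let $5\tau<\varepsilon<\omega(R)$. Then*
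$$\tfrac12\,\kappa(\varepsilon+5\tau)^{qd}-1\ \le\ \mathcal N(d,\varepsilon)\ \le\ Kd^{5/2}\,\kappa(\varepsilon-5\tau)^{qd},$$
*where $K$ is bounded by a fixed polynomial in $\varepsilon/\tau$ and $\kappa(\varepsilon-5\tau)$. The upper bound is achieved by a deterministic method. Moreover:*

(a) *if $\varepsilon>\varepsilon_*+5\tau$, then $K$ rounds suffice in every Hilbert space;*

(b) *if $\varepsilon<\varepsilon_*-5\tau$, then $\mathcal N(d,\varepsilon)$ grows exponentially in $d$.*

*Proof.* The lower bound follows from Theorem 4.3. If $\varepsilon+5\tau<\varepsilon_*$, then (2.1) gives $\Phi(\varepsilon+5\tau)<\tau R$, which proves (b).

For the upper bound, write $\kappa=\kappa(\varepsilon-5\tau)$. Since $\varepsilon<\omega(R)$, the supremum defining $\Phi(\varepsilon-5\tau)$ is attained at some $t\in(0,R)$. Put
$$v=\varepsilon-\omega(t)\in(5\tau,\varepsilon],\qquad\lambda=t/v,\qquad\rho=R/\kappa,\qquad\gamma=\tau/(2\varepsilon).$$
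Then $\tau\rho\le t(v-5\tau)$ and $\lambda\tau\le R$. Apply Theorem 4.1 to $\lambda f$, whose error level is $\lambda\tau$. It yields a point $x$ for which $w=Tx-J_{\lambda f}(Tx)$ satisfies
$$\|w\|\le(1+\gamma)\big(\sqrt{\lambda\tau\rho}+2\lambda\tau\big)\le(1+\gamma)\,t\Big(\sqrt{1-\frac{5\tau}v}+\frac{2\tau}v\Big)\le(1+\gamma)\,t\Big(1-\frac\tau{2v}\Big)\le t.$$
Since $w=\lambda f(Tx-w)$, we obtain $\|f(Tx)\|\le\omega(t)+t/\lambda=\varepsilon$.

It remains to bound $K$. By concavity, $\lambda f$ satisfies (1.2) with the pair $(\lambda\omega(t)/t,\lambda\omega(t))$. The four quantities that control $K$ in Theorem 4.1 are then
$$\frac{\omega(t)}v\le\frac\varepsilon\tau,\qquad\frac{\omega(t)}\tau\le\frac\varepsilon\tau,\qquad\frac R{\lambda\tau}=\frac{\kappa\rho v}{t\tau}\le\kappa\frac{\varepsilon^2}{\tau^2},\qquad\frac1\gamma=\frac{2\varepsilon}\tau.$$
In case (a), (2.1) gives $\kappa=1$, so Theorem 4.1(a) applies. $\square$

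For general inclusions we obtain the following result.

**Theorem 4.5.** *Let $3\tau<\varepsilon<R$.*

(a) *For every problem (1.1) with $\dim H=d$, a point with $\|r(x)\|\le\varepsilon$ can be found in*
$$Kd^{5/2}\max\Big\{1,\frac{\tau R}{(\varepsilon-3\tau)^2}\Big\}^{qd}$$
*rounds, where $K$ is polynomial in $L$, $\sigma/\tau$ and $R/\tau$. If $\varepsilon\ge\sqrt{\tau R}+3\tau$, then $K$ rounds suffice in every Hilbert space.*

(b) *A randomized method that finds such a point with probability at least $\frac12$, for all problems with $\dim H=d$ and $\omega(t)=t$, needs at least*
$$\frac12\Big(\frac{\tau R}{(\varepsilon+3\tau)^2}\Big)^{qd}-1$$
*rounds in the worst case.*

*Proof.* For (a), use Theorem 4.1 with $\gamma=\tau/\varepsilon$ and $\rho=\min\{R,(\varepsilon-3\tau)^2/\tau\}$. For (b), let $F=0$ and $\omega(t)=t$. Then $r(x)=f(Tx-r(x))$, so $\|f(Tx)\|\le2\|r(x)\|$. Apply Theorem 4.3 with $2\varepsilon$ in place of $\varepsilon$, and note that $\Phi(2\varepsilon+5\tau)=(2\varepsilon+5\tau)^2/4\le(\varepsilon+3\tau)^2$. $\square$

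## 5. Applications

### 5.1. Split convex minimization with multiple output sets

Let $F_i=0$, and let each $f_i$ be $1/L$-co-coercive, as in [4, 6]. By the Baillon–Haddad theorem [22], this includes $f_i=\nabla g_i$ with $g_i$ convex and $\nabla g_i$ $L$-Lipschitz. Problem (1.1) then asks for an $x$ such that each $T_ix$ minimizes $g_i$. The threshold persists in this class, at half its value $2\sqrt{L\tau R}$ for monotone $L$-Lipschitz operators.

**Theorem 5.1.** *Let $3\tau<\varepsilon<LR$. For the co-coercive class, and also for its subclass of gradients, the complexity $\mathcal N$ defined as in Theorem 4.4 satisfies*
$$\frac12\Big(\frac{L\tau R}{(\varepsilon+\tau)^2}\Big)^{qd}-1\le\mathcal N(d,\varepsilon)\le Kd^{5/2}\max\Big\{1,\frac{L\tau R}{(\varepsilon-3\tau)^2}\Big\}^{qd},$$
*where $K$ is polynomial in $LR/\tau$. If $\varepsilon\ge\sqrt{L\tau R}+3\tau$, then $K$ rounds suffice in every Hilbert space.*

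*Proof.* The map $x\mapsto f(Tx)/L$ satisfies (3.1), vanishes at $x^*$, and is evaluated in one round with error at most $\tau/L$. For systematic errors, $\tilde f(Tx)/L$ also satisfies (3.1) and is evaluated exactly. Use these maps as $r$ and $\hat r$, with direct evaluation in place of Algorithm 1. The proofs of Lemmas 4.2 and 4.3 and Theorem 4.1 then give $\|f(Tx)\|\le(1+\gamma)(\sqrt{L\tau\rho}+2\tau)$. The choices $\gamma=\tau/\varepsilon$ and $\rho=\min\{R,(\varepsilon-3\tau)^2/(L\tau)\}$ prove the upper bounds.

For the lower bound, we may assume that $L\tau R>(\varepsilon+\tau)^2$. Use the spaces and the operator $T$ of Theorem 4.3. Put $\ell=1/L$ and $a=(\varepsilon^2+2\varepsilon\tau)^{1/2}>\varepsilon$, and let $\mu\rho^2=\ell a^2$. Let $U$ be a convex $C^1$ function that equals $\frac\mu2\|x-p\|^2$ plus an affine function on $B(p,\rho)$. With $t=\|x-p\|$, define
$$G(x,y)=\max\Big\{U(x)+\frac\mu2(\rho^2-t^2)_+,\ \ U(x)-\frac\mu2(\rho-t)_+^2+ay+\ell a^2\Big\}.$$

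To check convexity, subtract the affine function from $U$. The first entry becomes $\max\{U,\mu\rho^2/2\}$. The $x$-dependent part of the second entry becomes $\mu\rho t-\mu\rho^2/2$ inside the ball and $U$ outside. It is $C^1$ across the sphere, so it is convex along every line. Thus $G$ is convex. The two entries agree at $(p,0)$, which gives $(\nabla U(p),0)\in\partial G(p,0)$.

Let $\hat G$ be the Moreau envelope of $G$ with parameter $\ell$. It is convex, and its gradient is $L$-Lipschitz. For $x\notin B(p,\rho)$ we have $G(x,y)=U(x)+a(y+\ell a)_+$. Hence
$$\nabla\hat G(x,y)=\big(\nabla U(x'),\ \min\{a,(Ly+a)_+\}\big)\quad\text{if }x':=J_{\ell\nabla U}(x)\notin B(p,\rho).\tag{5.1}$$
The second component is independent of $p$ and equals $a$ at $y=0$.

For arbitrary errors, take $\rho=\ell a^2/\tau$, $\nabla U(x)=\mu\Pi_\rho(x-p)$ and $f=\nabla\hat G$, with $p$ uniform in $B(0,R)$. Then $f(p,0)=0$, $\|\nabla U\|\le\tau$ and $\|x-x'\|\le\ell\tau$. Whenever $\|x-p\|>\rho+\ell\tau$, let the evaluation return (5.1) with its first component replaced by zero. Elsewhere, let it be exact. The argument of Theorem 4.3 applies with the radius $\rho+\ell\tau=(\varepsilon+\tau)^2/(L\tau)$.

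For systematic errors, take $R'=R-\ell\tau>0$, $\mu=\tau/R'$ and $U=\frac\mu2\|\cdot\|^2$, with $p$ uniform in $B(0,R')$. Put $\tilde f=\nabla\hat G$ and $f=\tilde f-(\mu p,0)$. Then $f$ is the gradient of a convex function and vanishes at $((1+\ell\mu)p,0)$, a point of norm at most $R$. Now $x'=x/(1+\ell\mu)$ is independent of $p$. It lies in $B(p,\rho)$ with probability at most $(\rho/R')^d$, and
$$\Big(\frac\rho{R'}\Big)^2=\frac{a^2}{L\tau R-\tau^2}\le\frac{a^2+\tau^2}{L\tau R}=\frac{(\varepsilon+\tau)^2}{L\tau R}.$$
The argument of Theorem 4.3 again completes the proof. $\square$

### 5.2. Inconsistent split equations with explicit data

Suppose that $f$ is monotone, $1$-Lipschitz and known exactly, and that $\|f(Tp)\|\le\tau$ for some $p$ in the unit ball. Then $f$ differs from the consistent operator $f-f(Tp)$ by a systematic error. For small $\tau$, Theorem 4.4 finds an $x$ with $\|f(Tx)\|\le2\sqrt\tau+7\tau$ in a number of rounds independent of the dimension.

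We show that the constant $2$ remains a barrier even when a program for $f$ is given. The idea of encoding NP witnesses by a list-decodable code is due to Kumar and Sivakumar [25].

**Theorem 5.2.** *Fix rational numbers $\rho,\theta\in(0,1)$ and put $\tau=\theta^2$. Let a monotone $1$-Lipschitz operator $f$ on $\mathbb R^d\times\mathbb R$ be given by a program that evaluates it at rational points, to any number of bits, in polynomial time. It is NP-hard to distinguish between the following cases:*

(a) *$\|f(x,0)\|\le\tau$ for some $x$ with $\|x\|\le1$;*

(b) *$\|f(x,0)\|\ge2\rho\sqrt\tau/(1+2\sqrt\tau)$ for every $x\in\mathbb R^d$.*

*Proof.* Consider a Boolean formula in $n$ variables. Put $c=(1-\rho)/2$, let $m$ be the least prime above $n/c^4$, and put $d=m^2$. Index the coordinates of $\mathbb R^d$ by $\mathbb F_m^2$. For $w\in\{0,1\}^n$, let $p_w$ be $m^{-1/2}$ times the indicator of the graph of the polynomial $\sum_jw_jX^{j-1}$. This is a unit vector. Let $E$ be the set of $p_w$ for satisfying assignments $w$, and define
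$$\psi(x)=\min\{\rho,\operatorname{dist}(x,E)\},\qquad f(x,y)=\frac{\big(\theta^2x,\ y+2\theta\psi(x)\big)}{1+2\theta},$$
with $\operatorname{dist}(x,\emptyset)=\infty$. Since $\psi$ is $1$-Lipschitz, so is $f$. It is monotone because
$$\theta^2\|x-x'\|^2+|y-y'|^2-2\theta\|x-x'\|\,|y-y'|\ge0.$$
If the formula is satisfiable, (a) holds at any point of $E$. Otherwise $\psi\equiv\rho$, and (b) holds.

It remains to evaluate $\psi$ in polynomial time. If $\|x\|>2$, then $\psi(x)=\rho$. Otherwise, call a coordinate of $x$ *large* if it is at least $c\,m^{-1/2}$. There are at most $4m/c^2$ large coordinates.

Suppose that $\|x-p_w\|\le\rho$. Each point of the corresponding graph that is not large contributes at least $(1-c)^2/m\ge\rho/m$ to $\|x-p_w\|^2$. So at least $(1-\rho)m=2cm$ points of the graph are large. Since $(2cm)^2>4nm/c^2$, Lemma 2.3 produces in polynomial time a list containing every such $w$. Testing these assignments and computing the distances gives $\psi(x)$. $\square$

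### 5.3. Comparison with a single inclusion

In Theorem 4.3, $T$ is an isometry onto a hyperplane. If $T=I$, the square root disappears. The following argument is a form of the recursive regularization of Allen-Zhu [26].

**Theorem 5.3.** *Let Assumptions 3.1 and 3.2 hold with $N=1$, $T=I$, $\tau\le R$ and arbitrary errors. In every Hilbert space, a point with*
$$\|r(x)\|\le\big(1+4\lceil\log_2(R/\tau)\rceil\big)\,\tau$$
*can be found in a number of rounds polynomial in $L$, $\sigma/\tau$ and $R/\tau$.*

*Proof.* Put $n=\lceil\log_2(R/\tau)\rceil$, $\lambda_j=2^{n-j}$ and $x_0=0$. We construct points $x_j$ with $\|A_{\lambda_j}x_j\|\le(1+4j)\tau$ for $0\le j\le n$. For $j=0$, Lemma 2.1 gives $\|A_{\lambda_0}x_0\|\le R/\lambda_0\le\tau$.

Given $x_j$, apply Algorithm 1 to $\lambda_jA$, with error level $\lambda_j\tau$, tolerance $1$ and $D=\lambda_j(1+4j)\tau$. It produces a point $x_{j+1}$ within $2\lambda_j\tau$ of $z=J_{\lambda_jA}x_j$. By Lemma 2.1,
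$$\|A_{\lambda_{j+1}}x_{j+1}\|\le\operatorname{dist}(0,Az)+\frac{2\lambda_j\tau}{\lambda_{j+1}}\le\|A_{\lambda_j}x_j\|+4\tau.$$
Finally, $r(x_n)=A_{\lambda_n}x_n$. Each call has polynomial cost because $\lambda_j\le2R/\tau$. $\square$

## 6. Numerical Illustrations

The numbers below are evaluations of the proved bounds, not experimental results.

**Example 6.1.** For $\omega(t)=Lt^\nu$ with $0<\nu\le1$, formula (1.3) gives
$$\varepsilon_*=(1+\nu)\,L^{1/(1+\nu)}\,(\tau R/\nu)^{\nu/(1+\nu)}.$$
Table 1 lists the thresholds for the residual $\|f(Tx)\|$ when $L=R=1$ and $\tau=10^{-16}$.

**Table 1.** Best residual attainable at a cost independent of the dimension

| Problem | Residual |
|---|---|
| One monotone Lipschitz equation, $T=I$ | at most $4.4\times10^{-14}$ |
| Split equations, co-coercive operators or gradients | $1.0\times10^{-8}$ |
| Split equations, monotone, $\nu=1$ | $2.0\times10^{-8}$ |
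| Split equations, monotone, $\nu=1/2$ | $8.8\times10^{-6}$ |
| Split equations, monotone, $\nu=1/3$ | $1.8\times10^{-4}$ |

**Example 6.2.** Keep these values, take $\nu=1$ and $d=100$, and ask for $\varepsilon=10^{-8}$, which is half the threshold. Then $\kappa(\varepsilon+5\tau)>3.99$. By Theorem 4.4, more than $10^{29}$ rounds are needed in the worst case, even if the only error is a constant vector.

## 7. Concluding Remark

For split equations with any concave modulus of continuity, we located the residual at which inexact data make the cost exponential in the dimension, up to an additive $5\tau$. We also found the exponential rate below this threshold, up to the same shift, for both arbitrary and systematic errors. Corresponding results hold for the natural residual of the SMVIPMOS and for smooth split convex minimization.

The lower bounds are worst-case statements, and particular problems may allow smaller residuals. Our methods require $\tau$, $R$ and information on the modulus, and we have not optimized the polynomial factor $K$.
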